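# From square summability to a logarithmic threshold: block action projection methods and the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when underrelaxed gradient steps, followed by a sweep of projections onto $n\ge3$ convex sets, produce iterates that converge to a single point. We consider bounded runs on finite dimensional convex problems with locally Lipschitz gradients and Lagrange multipliers, and regularly decreasing relaxation parameters $\lambda_k$. We prove convergence if $\sum\lambda_k^2(\log k)^{-2/n}<\infty$, and show that the exponent $2/n$ cannot be increased when the dimension is unrestricted. In particular, $\lambda_k=(k+1)^{-1/2}$ can fail for three sets.

*Keywords:* projection methods; underrelaxation; constrained optimization; convergence of iterates

## 1. Introduction

Consider the problem

$$\text{minimize } f(x):=\sum_{l=1}^m f_l(x)\quad\text{subject to } x\in C:=\bigcap_{i=1}^n C_i, \tag{1}$$

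with convex differentiable $f_l:\mathbb R^p\to\mathbb R$ and closed convex $C_i$. Let $X^*$ be its solution set and $P_i$ the projection onto $C_i$. De Pierro and Helou Neto (2009) proposed the block action method

$$x_{k,0}=x_k,\qquad x_{k,l}=x_{k,l-1}-\lambda_k\nabla f_l(x_{k,l-1})\quad(1\le l\le m),\qquad x_{k+1}=P_n\cdots P_1(x_{k,m}), \tag{2}$$

where

$$\lambda_k>0,\qquad \lambda_k\to0,\qquad \sum\lambda_k=\infty. \tag{3}$$

Their theorem says that the iterates approach $X^*$, and the number of sets plays no role in it. We ask whether that number matters if the iterates are to settle at one point. Do more constraints require stronger underrelaxation?

They do. Suppose that the gradients are locally Lipschitz, Lagrange multipliers exist, the run is bounded, and $\{\lambda_k\}$ is regular in the sense of Section 2.1. For $n\ge3$ we show that $\{x_k\}$ converges if

$$\sum_{k\ge2}\frac{\lambda_k^2}{(\log k)^{2/n}}<\infty. \tag{4}$$

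Conversely, if the series diverges for some exponent larger than $2/n$, then $\{x_k\}$ oscillates on some such problem with $n$ sets, in a suitable dimension. Thus for

$$\lambda_k=(k+3)^{-1/2}\,(\log(k+3))^{-\beta},\qquad\beta\ge0, \tag{5}$$

the critical value is $\beta=\frac12-\frac1n$. We do not decide what happens at this value itself.

Section 2 reviews earlier results and fixes the hypotheses. Section 3 estimates the effect of one sweep, and Section 4 proves convergence. The oscillating examples are built in Section 5, and Section 6 lists open questions.

## 2. Underrelaxation and convergence of the whole sequence

We shall use Theorem 1 of De Pierro and Helou Neto (2009): *under (3), if $\{x_k\}$ is bounded and $X^*$ is nonempty and bounded, then the distance from $x_k$ to $X^*$ tends to zero.* Boundedness of $X^*$ can be dropped. Indeed, we may append as a last constraint a ball containing a solution and all the $x_k$, which does not change the iterates.

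Convergence of the whole sequence is usually obtained from $\sum\lambda_k^2<\infty$. See Nedić and Bertsekas (2001) for one set, and Wang and Bertsekas (2016) for linearly regular families of sets. For squared distance penalties, the condition of Attouch et al. (2011) is of the same kind. Condition (4) is strictly weaker. We know of no earlier condition for (2) that depends on $n$.

It is known that three sets behave differently from two when there is no feasibility. The limit cycles have no variational characterization (Baillon et al., 2012), and underrelaxed cycles can oscillate (Cominetti et al., 2019). The latter authors also obtain oscillating iterates, by keeping $\lambda_k$ constant over long periods adapted to the sets. We borrow their device of facets with alternating slopes. Here, however, the relaxation parameters are prescribed, and the issue is how much drift they allow.

### 2.1. Hypotheses

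We call a run of (2) *admissible* if:

1. every $\nabla f_l$ is locally Lipschitz;
2. there are $x^*\in C$ and normal vectors $u_i\in N_{C_i}(x^*)$ with $\nabla f(x^*)+\sum_i u_i=0$;
3. $\{x_k\}$ is bounded.

The second condition implies $x^*\in X^*$. It holds if $X^*\neq\emptyset$ and the relative interiors of the $C_i$ meet (Rockafellar, 1970, Theorem 23.8).

We call $\{\lambda_k\}_{k\ge0}$ *regular* if it satisfies (3), the sequence $\lambda_k^{-2}$ is strictly increasing and convex, and $\lambda_k/\lambda_{k+1}=1+O(1/k)$. Examples are (5) and $(k+1)^{-\theta}$ with $\frac12\le\theta\le1$.

From now on $\{\lambda_k\}$ is regular, and $c$ denotes positive constants independent of the running indices. By convexity, $(\lambda_k^{-2}-\lambda_0^{-2})/k$ is nondecreasing. Together with the ratio condition, this gives, for $1\le j\le k$,

$$\lambda_k\le c\sqrt{j/k}\,\lambda_j,\qquad \lambda_k\le ck^{-1/2},\qquad \lambda_k\le c\lambda_{2k},\qquad \lambda_k-\lambda_{k+1}\le c\lambda_k/k. \tag{6}$$

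## 3. One sweep of the method

Fix an admissible run and translate so that $x^*=0$. The points $x_{k,l}$, and the gradients at these points, are bounded. Put

$$s_{k,0}=x_{k,m},\qquad s_{k,i}=P_i(s_{k,i-1}),\qquad v_{k,i}=s_{k,i-1}-s_{k,i}\in N_{C_i}(s_{k,i}),\qquad d_k=x_{k+1}-x_k.$$

In $(\mathbb R^p)^{m+n}$ define

$$\begin{aligned}
z_k&=(x_{k,0},\dots,x_{k,m-1};\ s_{k,1},\dots,s_{k,n}),\\
w&=(\nabla f_1(0),\dots,\nabla f_m(0);\ u_1,\dots,u_n),\\
e_k&=(\lambda_k\nabla f_1(x_{k,0}),\dots,\lambda_k\nabla f_m(x_{k,m-1});\ v_{k,1},\dots,v_{k,n})-\lambda_kw.
\end{aligned}$$

For a vector $e$ in this space, let $e'$ consist of its first $m$ components, and let $\Sigma e$ be the sum of all its components. Write $\mathbf 1x=(x,\dots,x)$. Define $(Ae)_j=\sum_{i<j}e_i$ for $j\le m$, and $(Ae)_j=\sum_{i\le j}e_i$ for $j>m$. Since $\Sigma w=0$, the algorithm gives

$$\Sigma e_k=-d_k,\qquad z_k=\mathbf 1x_k-Ae_k-\lambda_kAw. \tag{7}$$

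Let $\iota_{C_i}$ be the indicator function of $C_i$, and set

$$\Phi(z)=\sum_{l=1}^m\big(f_l(z_l)-f_l(0)\big)+\sum_{i=1}^n\iota_{C_i}(z_{m+i})-\langle w,z\rangle .$$

This function is convex and nonnegative, and $\Phi(\mathbf 1y)=0$ for $y\in X^*$. Moreover, $e_k/\lambda_k\in\partial\Phi(z_k)$. With

$$\ell_k=\Phi(z_k),\qquad D_k=\langle e_k,z_k\rangle-\lambda_k\ell_k,$$

the subgradient inequality reads

$$\langle e_k,z\rangle\le D_k+\lambda_k\Phi(z)\quad\text{for all }z. \tag{8}$$

Taking $z=0$ shows that $D_k\ge0$. Taking $z=\mathbf 1y$ shows that $D_k$ controls the drift along the solution set:

$$\langle x_k-x_{k+1},y\rangle\le D_k\quad\text{for all }y\in X^*. \tag{9}$$

Our aim is therefore to prove $\sum D_k<\infty$. We begin with a form of the usual Fejér inequality.

**Lemma 1.** *For all $k$,*

$$D_k+\lambda_k\ell_k+\tfrac14\|e_k\|^2\le\tfrac12\|x_k\|^2-\tfrac12\|x_{k+1}\|^2+c\lambda_k^2. \tag{10}$$

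*Proof:* We have $\langle e,Ae\rangle=\frac12\|\Sigma e\|^2+\frac12\|e\|^2-\|e'\|^2$. Hence (7) gives

$$\langle e_k,z_k\rangle=\tfrac12\|x_k\|^2-\tfrac12\|x_{k+1}\|^2-\tfrac12\|e_k\|^2+\|e_k'\|^2-\lambda_k\langle e_k,Aw\rangle.$$

Now use $\|e_k'\|\le c\lambda_k$ and Young's inequality. ∎

Let $B_\nu=\{k:2^\nu\le k<2^{\nu+1}\}$, and write $|y|_\nu=(\sum_{k\in B_\nu}\|y_k\|^2)^{1/2}$ for a sequence $y$. The next lemma gives a better bound for the net displacement of a sweep than for its individual steps. For linear subspaces this phenomenon is the Ritt property of products of projections (see Badea and Seifert, 2016).

**Lemma 2.** *For all $\nu\ge0$,*

$$\sum_{k\in B_\nu}\lambda_k\ell_k\le c,\qquad |e|_\nu\le c,\qquad |e'|_\nu\le c\,2^{-\nu/4},\qquad |d|_\nu\le c\,2^{-\nu/16}.$$

*Proof:* We may assume $\nu\ge2$. The first two bounds follow from (10) and $|\lambda|_\nu\le c$. They imply $|d|_\nu+|v|_\nu\le c$.

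The function $\varphi_l(x)=f_l(x)-f_l(0)-\langle\nabla f_l(0),x\rangle$ is nonnegative and has a locally Lipschitz gradient. By the descent lemma, $\|\nabla\varphi_l\|^2\le c\varphi_l$ on bounded sets. Thus $\|e_k'\|^2\le c\lambda_k^2\ell_k$, which yields the third bound.

Put $g_k=\sum_l\nabla f_l(x_{k,l-1})$ and $\varepsilon_k=\lambda_kg_k-\lambda_{k-1}g_{k-1}$. Since $\lambda_kg_k=\lambda_k\nabla f(0)+\Sigma e_k'$, we have $|\varepsilon|_\nu\le c2^{-\nu/4}$. Firm nonexpansiveness of the projections gives

$$\|d_k\|^2+\|v_k-v_{k-1}\|^2\le\|d_{k-1}-\varepsilon_k\|^2.$$

Choose $k'\in B_{\nu-1}$ with $\|d_{k'}\|^2\le c2^{-\nu}$, and sum from $k'+1$ to the end of $B_\nu$. By Cauchy–Schwarz,

$$\sum_{k\in B_\nu}\|v_k-v_{k-1}\|^2\le c\,2^{-\nu/4}. \tag{11}$$

Next add the inequalities $\langle v_{k,i},s_{k,i}-s_{k-1,i}\rangle\ge0$ over $i$. Using

$$s_{k,i}-s_{k-1,i}=d_k+\sum_{j>i}(v_{k,j}-v_{k-1,j}),\qquad\sum_iv_{k,i}=-d_k-\lambda_kg_k,$$

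we obtain

$$\|d_k\|^2\le-\lambda_k\langle\nabla f(0),d_k\rangle+c\|e_k'\|\,\|d_k\|+c\|v_k\|\,\|v_k-v_{k-1}\|.$$

Sum over $B_\nu$. The first term contributes $O(2^{-\nu/2})$ by summation by parts, because $x_k$ is bounded and $\lambda_k$ decreases. The second contributes $O(2^{-\nu/4})$, and the third $O(2^{-\nu/8})$ by (11). ∎

## 4. Convergence analysis

Lemma 1 compares $z_k$ with a fixed solution and loses $\lambda_k^2$ at each step. We shall compare $z_k$ with a weighted combination of its own past instead. This is the idea of the multipliers of Zames and Falb (1968), which Lessard et al. (2016) applied to optimization methods. Our weights imitate a fractional derivative in the time variable $\log(1/\lambda_k)$.

**Lemma 3.** *Let $0<\alpha<1$. There are numbers $K_{kj}\ge0$, $1\le j\le k$, with the following properties, where $(Ky)_k=\sum_{j=1}^kK_{kj}y_j$ and $My=y-Ky$.*

*(a) $\sum_jK_{kj}\le\frac12$ and $K_{kj}\le c\,(kj)^{-1/2}(1+\log(k/j))^{-1-\alpha}$.*

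*(b) $\sum_{k\ge j}\lambda_kK_{kj}\le(1+c/j)\lambda_j$.*

*(c) $|(M\lambda)_k|\le c\lambda_k(\log 2k)^{-\alpha}$.*

*(d) For every complex sequence $y$ and every $N$, the number $\sum_{k=1}^N\overline{y_k}(My)_k$ lies in the closed sector $|\arg\zeta|\le\alpha\pi/2$.*

*(e) If $y$ is bounded in $\mathbb R^p$ and $\sum\|y_{k+1}-y_k\|/k<\infty$, then the partial sums of $\sum\langle y_{k+1}-y_k,(Ky)_k\rangle$ are bounded above.*

*Proof:* Define a finite measure on $(0,1)$ and a kernel by

$$\mu(dt)=\frac{\sin\pi\alpha}{\pi}\Big(\frac t{1-t}\Big)^\alpha dt,\qquad \rho(r)=\int_0^1e^{-tr}\mu(dt)\quad(r\ge0),$$

with $\rho(r)=0$ for $r<0$. Then $\rho(r)\le c(1+r)^{-1-\alpha}$ for $r\ge0$. The substitution $u=t/(1-t)$ and Euler's integral $\int_0^\infty u^{\alpha-1}(u+b)^{-1}du=\pi b^{\alpha-1}/\sin\pi\alpha$ give

$$\int_0^\infty e^{-\zeta r}\rho(r)\,dr=1-\Big(\frac{\zeta}{1+\zeta}\Big)^{\alpha},\qquad\operatorname{Re}\zeta\ge0. \tag{12}$$

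In particular, $\int\rho=1$.

Let $\tau_k=\log(1/\lambda_k)$ and $I_k=[\tau_k,\tau_{k+1})$. Then $|I_k|\le c/k$, and $1\le\lambda_ke^\tau\le1+c/k$ on $I_k$. Put

$$\omega_k=\frac{2}{\lambda_{k+1}^{-2}-\lambda_k^{-2}},\qquad K_{kj}=\omega_k\int_{I_k}\int_{I_j}e^{\tau+\tau'}\rho(\tau-\tau')\,d\tau'd\tau.$$

By regularity, $\omega_k$ is nonincreasing. Also, $\omega_ke^{2\tau}d\tau$ is a probability measure on $I_k$. Identify a sequence $y$ with the step function equal to $y_j$ on $I_j$. Then $(Ky)_k$ is the mean, for this measure, of

$$Y(\tau)=\int_{\tau_1}^\tau e^{-(\tau-\tau')}\rho(\tau-\tau')\,y(\tau')\,d\tau'.$$

(a) By (12) with $\zeta=1$, the row sums are at most $1-2^{-\alpha}\le\frac12$. For $\tau\in I_k$ and $\tau'\in I_j$, (6) gives $\tau-\tau'\ge\frac12\log(k/j)-c$. This and $|I_j|\le c/j$ prove the second bound.

(b) Since $\omega_k\le\omega_j$ for $k\ge j$, and $\int\rho=1$, the sum is at most $(1+c/j)\,\omega_j\int_{I_j}e^{\tau'}d\tau'$. Finally, $e^{\tau'}\le\lambda_je^{2\tau'}$ on $I_j$.

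(c) For $y=\lambda$ and $\tau\in I_k$,

$$|e^\tau Y(\tau)-1|\le\int_{\tau-\tau_1}^\infty\rho+c\sum_{j\le k}j^{-2}(1+\log(k/j))^{-1-\alpha}\le c(\log 2k)^{-\alpha},$$

as one sees by splitting the sum at $j=\sqrt k$. Multiply by $e^{-\tau}=\lambda_k(1+O(1/k))$ and take the mean.

(d) With $b(\tau)=e^\tau y(\tau)$ for $\tau\ge\tau_1$, and $b=0$ before $\tau_1$, the sum equals

$$\int_{\tau_1}^{\tau_{N+1}}\omega(\tau)\,\overline{b(\tau)}\,(b-\rho*b)(\tau)\,d\tau.$$

Since $\omega$ is nonincreasing, this is a nonnegative combination of integrals $\int_{\tau_1}^T\bar b\,(b-\rho*b)$. In each of them we may replace $b$ by its restriction $b_T$ to $[\tau_1,T]$, because $\rho$ vanishes on the negative axis. By Plancherel's theorem and (12), that integral is

$$\frac1{2\pi}\int_{\mathbb R}|\widehat{b_T}(u)|^2\Big(\frac{\mathrm iu}{1+\mathrm iu}\Big)^\alpha du,$$

which lies in the sector.

(e) We have $Y=\int Y_t\,\mu(dt)$, where $Y_t'+(1+t)Y_t=y$ and $Y_t(\tau_1)=0$. Thus $Y$ is bounded and Lipschitz, and $(Ky)_k=Y(\tau_{k+1})+O(1/k)$. The $O(1/k)$ terms contribute a convergent series. For the rest, summation by parts gives

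$$\sum_{k=1}^N\langle y_{k+1}-y_k,Y(\tau_{k+1})\rangle=\langle y_{N+1},Y(\tau_{N+1})\rangle-\int_{\tau_1}^{\tau_{N+1}}\langle y,Y'\rangle .$$

The last integral is nonnegative, because $\int_{\tau_1}^T\langle y,Y_t'\rangle=\int_{\tau_1}^T\|Y_t'\|^2+\frac{1+t}2\|Y_t(T)\|^2$. ∎

The number of sets enters in the last part of the next proof.

**Proposition 1.** *If $n\ge3$ and (4) holds, then $\sum D_k<\infty$.*

*Proof:* Apply Lemma 3 with $\alpha=2/n$. By (8) and (a),

$$\langle e_k,(Kz)_k\rangle\le\tfrac12D_k+\lambda_k(K\ell)_k.$$

Subtract this from $\langle e_k,z_k\rangle=D_k+\lambda_k\ell_k$ and use (7):

$$\tfrac12D_k\le-\lambda_k(M\ell)_k-\langle d_k,(Mx)_k\rangle-(M\lambda)_k\langle e_k,Aw\rangle-\langle e_k,A(Me)_k\rangle.$$

We show that each of the four terms on the right has sums over $1\le k\le N$ bounded above, independently of $N$.

1. By (b) and $\ell_j\ge0$, the first sum is at most $c\sum_j\lambda_j\ell_j/j$. This is finite by Lemma 2.

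2. We have $-\langle d_k,x_k\rangle=\frac12(\|x_k\|^2-\|x_{k+1}\|^2+\|d_k\|^2)$, and $\sum\|d_k\|^2<\infty$ by Lemma 2. The remaining part, $\langle d_k,(Kx)_k\rangle$, is covered by (e).

3. By (c), the third term is at most $c(\lambda_k^2+\|e_k\|^2)(\log 2k)^{-\alpha}$. Multiply (10) by the decreasing weight $(\log2k)^{-\alpha}$ and sum. Condition (4) then shows that this bound is summable.

4. Let $W=\{e:e'=0,\ \Sigma e=0\}$. Write $e_k=y_k+r_k$ with $y_k\in W$ and $r_k\perp W$. By (7), $\|r_k\|\le c(\|e_k'\|+\|d_k\|)$. Hence Lemma 2 gives $\sup_\nu|y|_\nu<\infty$ and $\sum_\nu|r|_\nu<\infty$. For any sequences $\xi,\eta$, property (a) and Cauchy–Schwarz give

$$\sum_k\|\xi_k\|\,\|(M\eta)_k\|\le c\sum_{\nu'\le\nu}(1+\nu-\nu')^{-1-\alpha}\,|\xi|_\nu|\eta|_{\nu'}.$$

So all terms involving $r$ are absolutely summable, and it suffices to prove

$$\sum_{k=1}^N\langle y_k,A(My)_k\rangle\ge0. \tag{13}$$

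Identify $W$ with the $n$-tuples of sum zero, and let $U$ be the cyclic shift, $(Uy)_i=y_{i-1}$. On $W$ the map $A$ forms partial sums, the last of which vanishes. Therefore $(I-U)Ay=y$, and the compression of $A$ to $W$ is $(I-U)^{-1}$.

This operator is normal. Its eigenvalues are

$$(1-e^{2\pi\mathrm ij/n})^{-1}=\tfrac12+\tfrac{\mathrm i}2\cot(\pi j/n),\qquad1\le j\le n-1,$$

and their arguments have modulus at most $\pi/2-\pi/n$. Expand the $y_k$ in an orthonormal eigenbasis of the complexification of $W$. By (d), each coordinate contributes to (13) an eigenvalue times a number in the sector $|\arg\zeta|\le\pi/n$. Every such product has nonnegative real part, which proves (13). ∎

**Theorem 1.** *Let $n\ge3$, and let $\{\lambda_k\}$ be regular and satisfy (4). Then every admissible run of (2) converges to a solution of (1).*

*Proof:* For $y\in X^*$, (9) shows that $\langle x_k,y\rangle+\sum_{j<k}D_j$ is nondecreasing. It is bounded by Proposition 1, so $\langle x_k,y\rangle$ converges. Any two cluster points $y,y'$ of $\{x_k\}$ belong to $X^*$ by the theorem recalled in Section 2. Hence $\langle y-y',y\rangle=\langle y-y',y'\rangle=0$, and $y=y'$. ∎

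**Remark:** For $n\le2$, run the same proof with $\alpha=1$ and $\rho(r)=e^{-r}$. The bound in (c) becomes $O(1/k)$, and no condition beyond regularity is needed. The logarithmic restriction thus begins with the third set.

## 5. Oscillation beyond the threshold

The angle $\pi/2-\pi/n$ can be approached by actual products of projections. We shall exploit this by arranging the normals of one set along a fractal curve.

The curve is of Weierstrass type, with widely separated frequencies sharing a coordinate, as in Assouad (1983). Inequality (14) below is akin to the cone condition for vertical curves in the Heisenberg group, whose fractal behavior was studied by Antonelli and Young (2024). Complex spaces carry the real inner product $\langle\xi,\eta\rangle=\operatorname{Re}\sum\overline{\xi_j}\eta_j$.

**Lemma 4.** *Let $0<\alpha<1$, and let $\gamma\neq0$ be a complex number with $(1-\alpha)\pi/2<\arg\gamma<\pi/2$. There are a finite dimensional complex space $E$, a continuous curve $q:[0,1]\to E$ and $c_0>0$ such that*

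$$\langle\gamma q(\tau),q(\tau')-q(\tau)\rangle\ge c_0(\tau'-\tau)^\alpha\qquad(\tau\le\tau'). \tag{14}$$

*Proof:* We may take $\gamma=e^{\mathrm i\vartheta}$. The function $F(x)=x^{-\alpha}\operatorname{Re}\big(\bar\gamma(e^{\mathrm ix}-1)\big)$ satisfies $|F(x)|\le x^{-\alpha}\min(2,x)$, and

$$\int_0^\infty F(x)\frac{dx}x=\Gamma(-\alpha)\cos(\vartheta+\alpha\pi/2)>0.$$

As $b\downarrow1$, the Riemann sums $(\log b)\sum_{j\in\mathbb Z}F(b^jh)$ tend to this integral, uniformly in $h>0$. For fixed $b$, the terms with $j<0$ sum to $O(h^{1-\alpha})$. We can therefore fix $b>1$ and $\kappa,h_0>0$ such that

$$\sum_{j\ge0}F(b^jh)\ge3\kappa\qquad(0<h\le h_0).$$

Put $\zeta_j(\tau)=b^{-j\alpha/2}e^{\mathrm ib^j\tau}$ for $j\ge0$. Given an integer $L$, define $\zeta(\tau)\in\mathbb C^L$ by summing the $\zeta_j(\tau)$ over each residue class modulo $L$. Let $\Delta$ denote the increment from $\tau$ to $\tau+h$, where $0<h\le h_0$.

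In the expansion of $\langle\gamma\zeta,\Delta\zeta\rangle$, the diagonal terms add up to $h^\alpha\sum_{j\ge0}F(b^jh)\ge3\kappa h^\alpha$. The other terms come from pairs $j<l$ with $j\equiv l\pmod L$. For such a pair,

$$\big|\overline{\zeta_j}\Delta\zeta_l+\overline{\zeta_l}\Delta\zeta_j-\Delta(\overline{\zeta_j}\zeta_l)\big|\le2b^{-l\alpha/2}|\Delta\zeta_j|.$$

The right sides sum to at most

$$cb^{-L\alpha/2}\sum_{j\ge0}b^{-j\alpha}\min(2,b^jh)\le cb^{-L\alpha/2}h^\alpha,$$

with $c$ independent of $L$. Fix $L$ so that this is at most $\kappa h^\alpha$. Let $H=\operatorname{Re}\big(\bar\gamma\sum\overline{\zeta_j}\zeta_l\big)$, summed over the same pairs. Then

$$\langle\gamma\zeta,\Delta\zeta\rangle\ge\Delta H+2\kappa h^\alpha.$$

The function $H$ is bounded, and $|\Delta H|\le c\sum_j|\Delta\zeta_j|\le ch^{\alpha/2}$. Add one more coordinate with the real value $\eta=(\Lambda-2H/\cos\vartheta)^{1/2}$, where $\Lambda$ is large. Its contribution is

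$$(\cos\vartheta)\,\eta\,\Delta\eta=-\Delta H-\tfrac12(\cos\vartheta)(\Delta\eta)^2\ge-\Delta H-ch^\alpha/\Lambda.$$

For large $\Lambda$, the curve $q=(\zeta,\eta)$ satisfies $\langle\gamma q,\Delta q\rangle\ge\kappa h^\alpha$. Rescale $[0,h_0]$ to $[0,1]$. ∎

**Theorem 2.** *Let $n\ge3$, and let $\{\lambda_k\}$ be regular with $\sum_{k\ge2}\lambda_k^2(\log k)^{-a}=\infty$ for some $a>2/n$. Then some problem (1) with $n$ sets, in a dimension depending only on $n$ and $a$, has an admissible run that does not converge. One can take $m=1$, $f$ linear, $C_2,\dots,C_n$ linear subspaces, and $X^*$ a segment, with the relative interiors of the $C_i$ having a common point.*

*Proof:* By (6), $a\le1$. Fix $2/n<\alpha<a'<a$.

*Step 1: the subspaces.* Let $\chi=e^{2\pi\mathrm i/n}$ and, for $\epsilon>0$, put

$$R=\Big(\frac{1+\epsilon^2\chi}{1+\epsilon^2}\Big)^n,\qquad\gamma=\frac1{1-R}.$$

Then $|R|<1$ and $1-R=n\epsilon^2(1-\chi)+O(\epsilon^4)$. So $\arg\gamma\to\pi/2-\pi/n$ as $\epsilon\to0$. Fix $\epsilon$ for which Lemma 4 applies, and take $E$ and $q$ from that lemma. The isometries

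$$J_i:E\to E^2,\qquad J_i\xi=(1+\epsilon^2)^{-1/2}(\xi,\epsilon\chi^{-i}\xi),$$

satisfy $J_{i+1}^*J_i=(1+\epsilon^2\chi)/(1+\epsilon^2)$ and $J_{n+1}=J_1$. Hence projecting $J_1\xi$ successively onto $J_2E,\dots,J_nE,J_1E$ gives $J_1R\xi$.

*Step 2: the first set.* Since $\lambda_{k+1}/\lambda_k\to1$, there is $Q\in(0,\frac12)$ with

$$2Q\sum_{j=0}^k|R|^{k-j}\lambda_j\le\lambda_{k+1}\quad\text{for all }k. \tag{15}$$

Scale $q$ so that $\|q\|\le Q$. Choose increasing parameter values in $[0,1]$ with successive gaps proportional to $\nu^{-a'/\alpha}$, which is summable. Let $q_1,q_2,\dots$ be the corresponding points of the curve, and $q_\infty$ their limit. By (14), for some $c_1>0$,

$$\langle\gamma q_\nu,q_j-q_\nu\rangle\ge\eta_\nu:=c_1\nu^{-a'}\qquad(\nu<j\le\infty). \tag{16}$$

Put $k_\nu=(\nu!)^2$, $\delta_\nu=\eta_\nu\lambda_{2k_\nu}/12$ and $\delta_\infty=0$. For $\nu\ge2$, (6) gives

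$$\sum_{k_\nu\le k<k_{\nu+1}}\frac{\lambda_k^2}{(\log k)^a}\le c\,k_\nu\lambda_{k_\nu}^2\frac{\log\nu}{\nu^a}\le c\,\delta_\nu k_\nu\lambda_{2k_\nu}.$$

Thus $\sum_\nu\delta_\nu k_\nu\lambda_{2k_\nu}=\infty$. Divide the positive integers into consecutive finite intervals, on each of which this series has sum at least $1$. Let $\sigma_\nu$ be $+1$ and $-1$ on alternate intervals, and set $\sigma_\infty=0$. Define

$$\phi(t,\xi)=\max_{1\le\nu\le\infty}\{\langle q_\nu,\xi\rangle-\delta_\nu(2+\sigma_\nu t)\},\qquad S=\{(t,r,\xi):|t|\le1,\ r\ge\phi(t,\xi)\}.$$

The maximum is over a compact family of affine functions. For $|t|\le1$ we have $|\phi(t,\xi)|\le Q\|\xi\|$.

In $\mathbb R^2\times E^2$, let $f$ be the coordinate $r$, and take

$$C_1=\{(t,r,J_1\xi):(t,r,\xi)\in S\},\qquad C_i=\mathbb R^2\times J_iE\quad(2\le i\le n).$$

Since $J_1E\cap J_2E=\{0\}$, we have $X^*=[-1,1]\times\{0\}\times\{0\}$. The point $(0,1,0)$ lies in all the relative interiors.

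*Step 3: size of the iterates.* Start from $x_0=0$. Write $s_{k,1}=(t_k,r_k,J_1\xi_k)$ and $Z_k=(t_k,r_k,\xi_k)$, with $Z_{-1}=0$. By Step 1,

$$Z_k=P_S(t_{k-1},\,r_{k-1}-\lambda_k,\,R\xi_{k-1}). \tag{17}$$

The optimality conditions for this projection read

$$t_k=P_{[-1,1]}(t_{k-1}+h_k\tilde\delta_k),\qquad r_k=r_{k-1}-\lambda_k+h_k,\qquad\xi_k=R\xi_{k-1}-h_k\tilde q_k. \tag{18}$$

Here $h_k\ge0$, and $h_k>0$ implies $r_k=\phi(t_k,\xi_k)$. The pair $(\tilde q_k,\tilde\delta_k)=\sum_j\theta_{kj}(q_j,\sigma_j\delta_j)$ is a convex combination over the *active* indices, that is, those attaining the maximum in $\phi(t_k,\xi_k)$.

We claim that, for all $k\ge0$,

$$0<h_k\le2\lambda_k,\qquad r_k=\phi(t_k,\xi_k),\qquad\|\xi_k\|\le\lambda_{k+1}. \tag{19}$$

The last two relations hold for $k=-1$. If they hold for $k-1$, the point being projected in (17) lies below the graph of $\phi$, at a vertical distance between $(1-2Q)\lambda_k$ and $(1+2Q)\lambda_k$. So $0<h_k\le2\lambda_k$, and (18) and (15) complete the induction. In particular, the run is bounded and hence admissible.

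Comparing an active index $j$ with the index $\infty$ gives $\delta_j\le2Q\|\xi_k\|\le\lambda_k$. Hence $|t_k-t_{k-1}|\le2\lambda_k^2$. Moreover, (6) and $a'<1$ give $\lambda_{k_\nu}\le c\lambda_{2k_{\nu-1}}/\nu<\delta_{\nu-1}$ for large $\nu$. Therefore

$$\text{for large $\nu$ and $k\ge k_\nu$, every active index is at least }\nu. \tag{20}$$

*Step 4: the iterates move slowly.* Put $\varrho^2=(1+|R|^2)/2<1$. If $|r|\le\|\xi\|$, then $\|(r,R\xi)\|\le\varrho\|(r,\xi)\|$. By Step 3,

$$|t_k-t_{k-1}|=O(\lambda_k^2),\qquad|r_k-r_{k-1}|\le\|\xi_k-\xi_{k-1}\|+O(\lambda_k^2).$$

Nonexpansiveness of $P_S$ in (17), together with (6), now gives

$$\|Z_{k+1}-Z_k\|\le\varrho\|Z_k-Z_{k-1}\|+O(\lambda_kk^{-1/2}).$$

The ratio of consecutive terms of $\lambda_kk^{-1/2}$ tends to $1$, so $\|Z_k-Z_{k-1}\|=O(\lambda_kk^{-1/2})$. Inserting this in (18), we find

$$h_k=\lambda_k\big(1+O(k^{-1/2})\big),\qquad\xi_k=-\lambda_k\big(\gamma\tilde q_k+O(k^{-1/2})\big). \tag{21}$$

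*Step 5: each facet takes its turn.* Let $\nu$ be large and $k_\nu\le k<2k_\nu$. The definition of $\phi$ gives

$$\langle\tilde q_k,\xi_k\rangle\ge\phi(t_k,\xi_k)\ge\langle q_\nu,\xi_k\rangle-3\delta_\nu.$$

By (21),

$$\langle\gamma\tilde q_k,\tilde q_k-q_\nu\rangle\le3\delta_\nu/\lambda_k+O(1/\nu!)\le\eta_\nu/2.$$

On the other hand, $\operatorname{Re}\gamma>0$, (20) and (16) give

$$\langle\gamma\tilde q_k,\tilde q_k-q_\nu\rangle\ge\langle\gamma q_\nu,\tilde q_k-q_\nu\rangle\ge(1-\theta_{k\nu})\eta_\nu.$$

Consequently $\theta_{k\nu}\ge\frac12$.

*Step 6: oscillation.* Suppose that $t_k$ has a limit at most $0$. The other case is the same with the signs reversed. For large $k$ we have $t_k<1$, so (18) gives $t_k-t_{k-1}\ge h_k\tilde\delta_k$.

Take a late interval $\nu'\le\nu<\nu''$ of the partition on which $\sigma_\nu=+1$. By (20), $\tilde\delta_k\ge-\delta_{\nu''}$ for all $k\ge k_{\nu'}$. By Step 5, this improves to $\tilde\delta_k\ge\frac12\delta_\nu-\delta_{\nu''}$ when $k_\nu\le k<2k_\nu$ and $\nu'\le\nu<\nu''$. Since $\lambda_k/2\le h_k\le2\lambda_k$ for large $k$,

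$$\sum_{k_{\nu'}\le k<k_{\nu''}}(t_k-t_{k-1})\ge\frac14\sum_{\nu'\le\nu<\nu''}\delta_\nu k_\nu\lambda_{2k_\nu}-2\delta_{\nu''}\sum_{k<k_{\nu''}}\lambda_k\ge\frac14-c\,\eta_{\nu''},$$

where the last inequality uses $\lambda_k=O(k^{-1/2})$. There are arbitrarily late intervals of this kind, which contradicts convergence of $t_k$. Since $t_k$ is the first coordinate of $x_{k+1}$, the run does not converge. ∎

Combining the two theorems gives the following.

**Corollary 1.**

*(i) Let $n\ge3$ and let $\lambda_k$ be given by (5). If $\beta>\frac12-\frac1n$, every admissible run with $n$ sets converges. If $0\le\beta<\frac12-\frac1n$, some admissible run with $n$ sets does not.*

*(ii) A regular sequence makes every admissible run converge, for all $m$, $n$ and $p$, if and only if*

$$\sum_{k\ge2}\frac{\lambda_k^2}{(\log k)^a}<\infty\quad\text{for every }a>0.$$

*Proof:* For (5), the series with exponent $a$ converges exactly when $2\beta+a>1$, which gives (i). In (ii), sufficiency is Theorem 1, after adding copies of $\mathbb R^p$ if $n<3$. If the series diverges for some $a>0$, apply Theorem 2 with $n>\max(2,2/a)$. ∎

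For example, (5) with $\beta=\frac12$ is not square summable, yet it works for any number of sets. With $\beta=\frac15$ it works for three sets and can fail for four.

## 6. Concluding remarks and future directions

The threshold comes from matching two angles. A sweep over $n$ sets turns the relevant displacements by at most $\pi/2-\pi/n$, and a fractional derivative of order $2/n$ uses the remaining $\pi/n$. The number of blocks of the objective has no effect on the threshold.

Several questions remain open. We have not settled the case $\beta=\frac12-\frac1n$. The dimension of our examples grows as $\beta$ approaches this value, so the threshold in a fixed dimension may be smaller. Lemma 3 uses convexity of $\lambda_k^{-2}$, and we do not know whether (4) suffices for arbitrary decreasing parameters. It would also be interesting to know whether a symmetric or random order of the projections removes the dependence on $n$.
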